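\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Stability Thresholds for Hierarchical Federated Learning\\ with Multi-Timescale Gradient Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-timescale gradient correction (MTGC) protects hierarchical federated learning against non-i.i.d.\ data by keeping one control variable per level. Its existing guarantee covers two levels and learning rates of order $1/(EHL)$, where $L$ is the smoothness constant, $H$ is the number of local steps per group round, and $E$ is the number of group rounds per global round. In this paper, we determine the largest stable learning rate of MTGC up to universal constants, for every depth and every nested schedule. With two levels, it is $\Theta(1/(EHL))$ for non-convex losses, $\Theta(1/(HL))$ for convex losses, and $\Theta(\min\{1,E^{1/3}/H\}/L)$ for convex quadratics. Below the convex threshold, the unmodified algorithm attains the optimal order of global communication. The cube root comes from re-initializing the lower control variables. Without that step the limit on $\gamma HL$, where $\gamma$ is the learning rate, rises from $E^{1/3}$ to $E$, up to a logarithm. Beyond this limit, adjacent levels resonate and the method diverges on one-dimensional convex quadratics, although either correction is stable alone. Randomizing the aggregation times removes the resonance.
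\end{abstract}

\section{Introduction}

Federated learning (FL) saves communication by letting clients take many local steps between aggregations. In hierarchical FL (HFL), clients report to nearby aggregators often, and these aggregators report to a central server rarely \cite{liu,castiglia,wang}. With non-i.i.d.\ data, models then drift apart at every level. Fang et al.\ \cite{fang} proposed \emph{multi-timescale gradient correction} (MTGC), which places a SCAFFOLD-type control variable \cite{scaffold} at each level and updates it whenever that level aggregates. For two levels, they proved a convergence bound that does not depend on data heterogeneity.

\textbf{Fundamental challenges.} That bound requires the learning rate to shrink in proportion to the longest aggregation period. A whole global round then moves the model no farther than one ordinary gradient step. Longer periods average more noise, but they do not speed up the optimization. The experiments of \cite{fang} suggest that more is possible: the learning rate is held fixed, and the number of global rounds falls as the periods grow. The difficulty in this regime is that each control variable forms a feedback loop, and the slow loop acts on a system that already contains the fast one. Deeper hierarchies, whose analysis was left open in \cite{fang}, nest more such loops. This leads to our question:

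\begin{itemize}
\item[] \emph{For which learning rates and aggregation periods can gradient corrections be nested without destabilizing one another?}
\end{itemize}

\subsection{Contributions}

We answer this question for hierarchies of any depth, with constants that do not depend on the depth. Table~\ref{tab} shows the two-level case. The \emph{refresh rule} is the algorithm analyzed in \cite{fang}, which recomputes the lower control variables after each upper aggregation. The \emph{carry rule} keeps them.

\begin{table}[h]
\centering
\caption{Order of the largest stable value of $\gamma HL$ for two levels. Every entry is also capped at order $H$. The upper bounds $E$ hold for $E\ge100$.}
\label{tab}
\begin{tabular}{lccc}
\toprule
 & Non-convex & Convex & Convex quadratic\\
\midrule
Refresh, sufficient condition of \cite{fang} & $1/E$ & $1/E$ & $1/E$\\
Refresh, necessary and sufficient & $1/E$ & $1$ & $E^{1/3}$\\
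Carry & $1/E$ & between $1$ and $E$ & between $E/\log E$ and $E$\\
\bottomrule
\end{tabular}
\end{table}

\begin{itemize}
\item We prove matching convergence and divergence results for the refresh rule on all three classes. The non-convex result extends the stochastic bound of \cite{fang} to arbitrary depth, and shows that its learning rate restriction is necessary.
\item We identify a resonance between adjacent levels under the carry rule. It yields a separation law: measured in units of $1/(\gamma L)$ iterations, a long period must be at least of the order of the \emph{square} of the period below it. On quadratics, this separation suffices up to a logarithm.
\item Below the convex and quadratic thresholds, we prove a linear rate that depends only on the condition number $\kappa_1$ of the \emph{group} losses. MTGC thus needs $\mathcal O(\sqrt{\kappa_1}\log(1/\varepsilon))$ global rounds, even when no client loss is strongly convex.
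\end{itemize}

\subsection{Related Works}

\textbf{Gradient correction for conventional FL.} SCAFFOLD \cite{scaffold} and FedDyn \cite{feddyn} update control variables from model differences, while FedLin \cite{fedlin} recomputes them from fresh gradients. The refresh rule combines the two mechanisms. ProxSkip \cite{proxskip} showed that corrected local steps accelerate communication when aggregation times are random; see also \cite{gradskip}. Recent studies of SCAFFOLD treat stochastic gradients \cite{mangold}, Hessian similarity \cite{tovmasyan}, and the edge of stability in deep learning \cite{khandelwal}. These works have a single aggregation level.

\textbf{Hierarchical FL.} Hierarchical averaging without correction is analyzed in \cite{liu,castiglia,wang}. The hub variant of ProxSkip \cite{hub} aggregates within groups at every step, so it has only one correction loop. Zhang and Jaillet \cite{zhang} design sliding methods whose dual blocks are updated at different rates. The closest work is \cite{fang}. We know of no earlier necessary condition on the periods of nested corrections.

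\textbf{Instability of composed methods.} Our resonance is analogous to that of multiple-time-step integrators \cite{skeel}. It also recalls the failure of the direct multi-block extension of ADMM \cite{chen}, with a second rate in place of a third block. The fast oscillation behind it is the known Douglas--Rachford spiral between two subspaces \cite{bauschke}. Our convergence proofs borrow dissipativity \cite{willems}, the last-iterate argument for gradient descent \cite{beck}, and contour estimates for parabolic time stepping \cite{thomee}. The new step is to pass a dissipation inequality from one level to the next without losing any constant.

\section{Background and Motivation}

\subsection{Problem Setup: Hierarchical FL}

Clients are the leaves of a tree of depth $M$. The root has level $0$, its children are the groups, and the clients have level $M$. Client $i$ has a loss $F_i:\mathbb R^d\to\mathbb R$ and a weight $p_i>0$, with $\sum_ip_i=1$. The goal is to minimize $f=\sum_ip_iF_i$. The loss of a node is the weighted average of the client losses below it.

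Level $m$ \emph{aggregates} when sibling nodes of level $m$ average their models. This happens every $P_m$ iterations. We set $P_{M+1}=1$ and write
\[
E_m=P_m/P_{m+1},\qquad \tau_m=\gamma P_m,\qquad h_m=\gamma LP_m .
\]
For $m<M$, the ratio $E_m$ is an integer and is at least $2$. With two levels, $P_1=EH$ and $P_2=H$.

We stack the client models as $X=(X_i)_i$ and use the inner product $\ip{X}{Y}=\sum_ip_i\ip{X_i}{Y_i}$. The function $F(X)=\sum_ip_iF_i(X_i)$ then has gradient $(\nabla F_i(X_i))_i$. Let $J_m$ replace each $X_i$ by the weighted average over the level-$m$ node containing $i$. It is the orthogonal projection onto a subspace $V_m$, and we identify $V_0$ with $\mathbb R^d$. The projections $\Pi_m=J_m-J_{m-1}$ are mutually orthogonal.

\subsection{Limitation of Existing Works}

In two-level MTGC, client $i$ of group $j$ adds $z_i+y_j$ to each gradient. At a group aggregation, $z_i$ increases by the difference between the client and group models, divided by $\gamma H$. At a global aggregation, $y_j$ increases by the difference between the group and global models, divided by $\gamma EH$.

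Theorem 4.1 of \cite{fang} assumes $\gamma\le1/(40EHL)$. Under this restriction, even identical losses $\frac\mu2x^2$ need order $(L/\mu)\log(1/\varepsilon)$ global rounds, for all $E$ and $H$. A benefit beyond noise reduction can only appear at larger learning rates.

\section{Algorithm}

\subsection{Intuition: How Two Timescales Resonate}\label{sec:intuition}

Consider one group of two scalar clients. A client of relative weight $\sin^2\phi$ is so stiff that its local steps always end at $0$. The other client has zero loss. Let $x$ be the group model, $u=\gamma Hz$ the scaled control of the stiff client, and $b=\gamma Hy$. One group round gives
\[
x^+=(x-b)\cos^2\phi+u\sin^2\phi,\qquad u^+=u-x^+ .
\]
In terms of $t=u\tan\phi-b\cot\phi$, this is a slightly damped rotation:
\begin{equation}\label{rotation}
x^+=\cos\phi\,(x\cos\phi+t\sin\phi),\qquad t^+=\cos\phi\,(t\cos\phi-x\sin\phi).
\end{equation}
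Suppose that the other groups hold the global model at $0$. A global round starts from $x=0$, applies \eqref{rotation} $E$ times, and adds $x/E$ to $b$. If $u$ is carried over, the round multiplies $t$ by
\begin{equation}\label{multiplier}
\Lambda=\cos^E\!\phi\,\Big(\cos E\phi-\frac{\sin E\phi}{E\tan\phi}\Big).
\end{equation}
When $E$ is large and $E\phi$ is slightly below $\pi$, we have $\Lambda<-1$. The group correction samples the oscillation once per half-turn and reinforces it each time. For large $E$, this remains possible if the update of $y$ is damped by any fixed positive factor.

A real client with curvature $L$ dissipates the oscillation in about $\gamma HL$ group rounds. This suggests a threshold at $E\approx\gamma HL$, that is, at $h_1\approx h_2^2$.

\subsection{MTGC with an Arbitrary Number of Levels}

Level $m$ keeps a control variable $\nu_m$ in the range of $\Pi_m$. All clients start from a common model. Let $G_k$ be the stacked stochastic gradient at $X_k$. Iteration $k$ is
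\begin{equation}\label{mtgc}
\begin{aligned}
&W=X_k-\gamma\Big(G_k+\sum_{m=1}^M\nu_m\Big),\qquad X_{k+1}=W-\sum_{m:\,P_m\mid k+1}\Pi_mW,\\
&\nu_m\leftarrow\nu_m+\Pi_mW/\tau_m\quad\text{for each $m$ with }P_m\mid k+1 .
\end{aligned}
\end{equation}
We write $\bar x_k=J_0X_k$. The \emph{standard initialization} is $\nu_m=-\Pi_mG_0$.

\textbf{(i) Refresh rule.} Whenever $m\ge2$ and $P_{m-1}\mid k$, we set $\nu_m=-\Pi_mG_k$ before applying \eqref{mtgc}. For $M=2$ this is Algorithm~1 of \cite{fang}, with $\nu_1=y$ and $\nu_2=z$.

\textbf{(ii) Carry rule.} We apply \eqref{mtgc} alone. No gradients are exchanged after initialization.

\subsection{Connection with SCAFFOLD and ProxSkip}

For $M=1$, iteration \eqref{mtgc} is SCAFFOLD with full participation. On strongly convex losses it is stable for $\gamma\le1/L$ and every period, by inequality \eqref{gd} below. The convex thresholds in Table~\ref{tab} therefore come from nesting. Replacing the single period by coin flips gives ProxSkip.

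\section{Convergence Analysis}

We use the assumptions of \cite{fang}, and add convexity where stated.

\begin{assumption}\label{a1}
Each $F_i$ is $L$-smooth, and $f\ge f^*>-\infty$.
\end{assumption}
\begin{assumption}\label{a2}
Given the past, the stochastic gradients of the clients are independent and unbiased, with variance at most $\sigma^2$.
\end{assumption}
\begin{assumption}\label{a3}
Each $F_i$ is convex. Each group loss is $L_1$-smooth and $\mu_1$-strongly convex, for some $0<\mu_1\le L_1\le L$.
\end{assumption}

The \emph{non-convex class} consists of all trees of depth $M$, weights, dimensions and losses that satisfy Assumption~\ref{a1}. The \emph{convex class} adds Assumption~\ref{a3}. The \emph{quadratic class} further requires each $F_i$ to be quadratic.

A learning rate is \emph{stable} on a class if, with exact gradients, $\nabla f(\bar x_k)\to0$ and $X_k-\bar x_k\to0$ for every instance, every initial model and all initial controls. Scaling down the losses is equivalent to reducing $\gamma$, so the stable rates form an interval. We denote its supremum by $\gamma^*$. The symbols $\lesssim$ and $\asymp$ hide only universal constants.

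\begin{theorem}[Stability thresholds]\label{main}
Let $M\ge2$. For all periods, the refresh rule satisfies
\[
\gamma^*_{\rm ncvx}\asymp\frac1{LP_1},\qquad
\gamma^*_{\rm cvx}\asymp\frac1{LP_2},\qquad
\gamma^*_{\rm quad}\asymp\frac1L\min\Big\{1,\ \min_{m<M}\frac{E_m^{1/3}}{P_{m+1}}\Big\}.
\]
The carry rule satisfies $\gamma^*_{\rm ncvx}\asymp1/(LP_1)$, $\gamma^*_{\rm cvx}\gtrsim1/(LP_2)$, and
\[
\frac1L\min\Big\{1,\ \min_{m<M}\frac{E_m}{P_{m+1}\log E_m}\Big\}
\lesssim\gamma^*_{\rm quad}\lesssim
\frac1L\min\Big\{1,\ \min_{m<M,\ E_m\ge100}\frac{E_m}{P_{m+1}}\Big\}.
\]
\end{theorem}

The next two theorems give rates below these thresholds.

\begin{theorem}[Non-convex rate]\label{ncvx}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and let $\gamma\le1/(8LP_1)$. Under either rule with the standard initialization, after $K=TP_1$ iterations,
\[
\frac1K\sum_{k<K}\mathbb E\|\nabla f(\bar x_k)\|^2\le\frac{2(f(\bar x_0)-f^*)}{\gamma K}+\frac{\gamma L\sigma^2}{\tilde N}+33\gamma^2P_1^2L^2\sigma^2,
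\qquad \tilde N=\Big(\sum_ip_i^2\Big)^{-1}.
\]
\end{theorem}

For convex losses, let $x^*$ minimize $f$. At the start of global round $t$, define
\[
\Psi_t=\|\bar x_{tP_1}-x^*\|^2+\sum_m\tau_m^2\|\nu_m+\Pi_m\nabla F(x^*)\|^2 .
\]
The sum covers all levels under the carry rule, and only $m=1$ under the refresh rule.

\begin{theorem}[Linear rate]\label{cvx}
There is a universal $c_1>0$ with the following property. Let Assumptions~\ref{a1} and~\ref{a3} hold, let gradients be exact, and let $\gamma L\le c_1$. Suppose that one of these conditions holds:
\begin{enumerate}
\item[(a)] $h_2\le c_1$, under either rule;
\item[(b)] the losses are quadratic and $h_{m+1}\le c_1E_m^{1/3}$ for all $m<M$, under the refresh rule;
\item[(c)] the losses are quadratic and $h_{m+1}\le c_1E_m/\log E_m$ for all $m<M$, under the carry rule.
\end{enumerate}
Then
\[
\Psi_{t+1}\le\Big(1+\frac12\min\Big\{\tau_1\mu_1,\frac1{\tau_1L_1}\Big\}\Big)^{-1}\Psi_t .
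\]
\end{theorem}

The proof has two main steps. We first isolate an inequality that gradient descent satisfies and that makes the correction above it stable. We show that a subtree satisfies it over an arbitrarily long period, provided that its internal periods are short. We then show, for quadratics, that the inequality passes from level $m+1$ to level $m$ once the oscillations of Section~\ref{sec:intuition} have had time to decay. The relative error of this step is of order $(h_{m+1}/E_m)^{1/2}$. A refreshed control can be $h_{m+1}$ times larger than the model error, which multiplies this error by $h_{m+1}$ and produces the cube root.

\begin{corollary}\label{cor}
Let $\kappa_1=L_1/\mu_1$. If the conditions of Theorem~\ref{cvx} hold and $1\le\tau_1\sqrt{L_1\mu_1}\le2$, then $\Psi_T\le\varepsilon\Psi_0$ after $T=\mathcal O(\sqrt{\kappa_1}\log(1/\varepsilon))$ global rounds. Under condition (a), such a period $P_1$ exists for every choice of the lower periods.
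\end{corollary}

\textbf{Discussions.} Viewing each group as one machine, Corollary~\ref{cor} matches the lower bound of \cite{arjevani} for span-type methods with unrelated local losses. Accelerated gradient descent has the same order of rounds; MTGC reaches it without momentum. On quadratics, the larger thresholds also save group rounds. Take two levels and $L_1=L$. While keeping order $\sqrt{\kappa_1}$ global rounds, conditions (a), (b) and (c) allow $\kappa_1$, $\kappa_1^{7/8}$ and $\kappa_1^{3/4}$ group rounds respectively, up to logarithms.

The resonance is caused by the periodic schedule. The next statement, a direct adaptation of the ProxSkip argument \cite{proxskip,gradskip}, shows that the same updates need no separation when their times are random.

\begin{proposition}\label{random}
Let Assumptions~\ref{a1} and~\ref{a2} hold, let each $F_i$ be $\mu$-strongly convex, and let $\gamma\le1/L$. Under the carry rule, replace the test $P_m\mid k+1$ by $U_k\le1/P_m$, where the $U_k$ are independent and uniform on $[0,1]$. Then $\Phi_k=\|X_k-x^*\|^2+\sum_m\tau_m^2\|\nu_m+\Pi_m\nabla F(x^*)\|^2$ satisfies
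\[
\mathbb E\Phi_{k+1}\le\big(1-\min\{\gamma\mu,P_1^{-2}\}\big)\mathbb E\Phi_k+\gamma^2\sigma^2 .
\]
\end{proposition}

\section{Conclusion and Limitation}

We determined when nested gradient corrections are stable. Under the refresh rule, the longest period sets the limit for non-convex losses, the second longest does so for convex losses, and the separation of adjacent periods does so for quadratics. All three thresholds are sharp at every depth.

The carry rule is not fully settled. Its quadratic threshold has a logarithmic gap, our resonance example needs $E_m\ge100$, and its threshold for general convex losses remains open between the bounds in Table~\ref{tab}. Theorem~\ref{cvx} assumes exact gradients. We also do not treat the shortcut of resetting $z$ to zero, used in the experiments of \cite{fang}, since it need not leave the optimum fixed.

\appendix
\section{Proof of the Main Results}

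\subsection{Preliminaries}

Throughout, $C$ is a universal constant whose value may change. A star on a function denotes its convex conjugate, and $\|x\|_A^2=\ip{x}{Ax}$. Since the periods at least halve from level to level, $\sum_{j=m}^M\tau_j\le2\tau_m$ and $\sum_{j=m}^M\tau_j^2\le\frac43\tau_m^2$.

\begin{lemma}\label{drift}
Let $P_j\mid k_0$ and $k_0\le k<k_0+P_j$. Then
\[
\Pi_jX_k=-\gamma\sum_{l=k_0}^{k-1}(\Pi_jG_l+\nu_j).
\]
Unless it is an arbitrary initial value, the control here is $\nu_j=-\Pi_j\tilde G$, where $\tilde G$ is either $G_{k_0}$ or the mean of the preceding $P_j$ gradients.
\end{lemma}
\begin{proof}
We have $\Pi_jX_{k_0}=0$, and the other controls and aggregations do not affect $\Pi_jX$. This gives the formula. Inserting the sum over a full period into the update of $\nu_j$ gives the second claim.
\end{proof}

\textbf{Epochs.} An \emph{$m$-epoch} is a run of $P_m$ exact-gradient iterations that starts from $x\in V_m$ and performs only the aggregations of levels $j>m$. The constant term $\nu_1+\dots+\nu_m$ is replaced by $c/\tau_m$, for an arbitrary \emph{tilt} $c\in V_m$. The epoch ends at a point $w\in V_m$ and changes the lower controls from $\nu=(\nu_j)_{j>m}$ to $\nu^+$. Under the carry rule, set $|\nu|^2=\sum_{j>m}\tau_j^2\|\nu_j\|^2$. Under the refresh rule, the lower controls are overwritten when the epoch starts. We then drop them from the state and set $|\nu|=|\nu^+|=0$.

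\textbf{Centering.} For $a\in V_m$, the substitution
\[
X\to X-a,\quad F\to F(\cdot+a)-F(a)-\ip{\nabla F(a)}{\cdot},\quad c\to c+\tau_mJ_m\nabla F(a),\quad\nu_j\to\nu_j+\Pi_j\nabla F(a)
\]
maps $m$-epochs to $m$-epochs. We call it \emph{centering at $a$}. Afterwards $F(0)=0$ and $\nabla F(0)=0$, and we call $F$ centered. A centered quadratic is unchanged by further centering.

\textbf{Dissipativity.} Let $F$ be convex and centered, and let $\varphi$ be the restriction of $\tau_mF$ to $V_m$. Level $m$ is \emph{dissipative} if every $m$-epoch satisfies
\begin{equation}\label{diss}
\tfrac12\|w\|^2+\ip cw+\tfrac12\varphi(w)+\tfrac12\varphi^*(x-w-c)+|\nu^+|^2\le\tfrac12\|x\|^2+\tfrac12|\nu|^2 .
\end{equation}

\subsection{Proofs of the Theorems, the Corollary and the Proposition}

The results for convex losses rest on two lemmas, and the necessary conditions on a third. All three are proved in Appendix~\ref{app:lemmas}.

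\begin{lemma}\label{base}
There is a universal $c_0>0$ such that, for every centered convex $L$-smooth $F$, level $m$ is dissipative whenever $h_{m+1}\le c_0$. Moreover, an epoch of plain gradient steps with $\gamma L\le1$ satisfies
\begin{equation}\label{gd}
\tfrac12\|w\|^2+\ip cw+\varphi(w)+\varphi^*(x-w-c)\le\tfrac12\|x\|^2 .
\end{equation}
\end{lemma}

\begin{lemma}\label{compose}
Let $F(X)=\frac12\ip X{AX}$ with $0\prec A\preceq LI$. Suppose that level $m+1$ is dissipative, and put $\bar h=1+h_{m+1}$. Then level $m$ is dissipative if $E_m\ge C\bar h\log E_m$ under the carry rule, or if $E_m\ge C\bar h^3$ under the refresh rule.
\end{lemma}

\begin{lemma}\label{diverge}
Let $\gamma L\le1$ and $m<M$. The rate $\gamma$ is unstable
\begin{enumerate}
\item[(a)] on the non-convex class under either rule, if $h_1\ge8$;
\item[(b)] on the convex class under the refresh rule, if $h_2\ge100$;
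\item[(c)] on the quadratic class under the refresh rule, if $h_{m+1}\ge CE_m^{1/3}$;
\item[(d)] on the quadratic class under the carry rule, if $E_m\ge100$ and $h_{m+1}\ge CE_m$.
\end{enumerate}
\end{lemma}

\subsubsection{Proof of Theorem~\ref{ncvx}}

Let $q_k=X_k-\bar x_k$ and $\bar g_k=J_0\nabla F(X_k)$. With $k$ ranging over global round $t$, define
\[
D_t=\max_k\mathbb E\|q_k\|^2,\qquad S_t=\sum_k\mathbb E\|\bar x_{k+1}-\bar x_k\|^2,\qquad D_{-1}=S_{-1}=0 .
\]
By smoothness, two gradients from rounds $t-1$ and $t$ differ in root mean square by at most
\[
2\sigma+2L\sqrt{D_t+D_{t-1}}+L\sqrt{2P_1(S_t+S_{t-1})}.
\]
By Lemma~\ref{drift}, the root mean square of $\Pi_jX_k$ is at most $\tau_j$ times this quantity. Summing squares over $j$ gives
\begin{equation}\label{Drec}
D_t\le16\tau_1^2\sigma^2+16h_1^2(D_t+D_{t-1})+8h_1^2P_1(S_t+S_{t-1}).
\end{equation}
Since $\bar x_{k+1}=\bar x_k-\gamma J_0G_k$, each term of $S_t$ is at most $\gamma^2(\mathbb E\|\bar g_k\|^2+\sigma^2/\tilde N)$. Summing \eqref{Drec} and using $32h_1^2\le1/2$, we obtain
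\begin{equation}\label{qsum}
L^2\sum_{k<K}\mathbb E\|q_k\|^2\le33h_1^2\sigma^2K+32h_1^4\sum_{k<K}\mathbb E\|\bar g_k\|^2 .
\end{equation}
Smoothness and $\|\bar g_k-\nabla f(\bar x_k)\|\le L\|q_k\|$ give
\[
\tfrac2\gamma\,\mathbb E[f(\bar x_{k+1})-f(\bar x_k)]\le\mathbb E\big[-\|\nabla f(\bar x_k)\|^2-(1-\gamma L)\|\bar g_k\|^2+L^2\|q_k\|^2\big]+\gamma L\sigma^2/\tilde N .
\]
Sum over $k$ and insert \eqref{qsum}. The theorem follows because $32h_1^4\le1/128<1-\gamma L$.

With arbitrary initial controls and $\sigma=0$, inequality \eqref{Drec} still holds for $t\ge1$. This adds a constant independent of $K$ to \eqref{qsum}. Hence $\|\nabla f(\bar x_k)\|^2$, $\|\bar g_k\|^2$ and $\|q_k\|^2$ are summable, and $\gamma$ is stable. \qed

\subsubsection{Proofs of Theorem~\ref{cvx} and Corollary~\ref{cor}}

Center at $x^*$ and take $c_1\le\min\{c_0,1/2\}$. In case (a), level $1$ is dissipative by Lemma~\ref{base}.

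In cases (b) and (c), first assume that the Hessian $A$ of $F$ is positive definite. Let $m_0\ge1$ be the least index with $h_{m_0+1}\le c_0$; it exists because $h_{M+1}=\gamma L$. Level $m_0$ is dissipative by Lemma~\ref{base}. For $m<m_0$ we have $1+h_{m+1}\le(1+1/c_0)h_{m+1}$. If $c_1$ is small enough, Lemma~\ref{compose} therefore applies to $m=m_0-1,\dots,1$ in turn. For singular $A$, apply this to $(1-\epsilon)A+\epsilon LI$ and let $\epsilon\to0$ in \eqref{diss} at level $1$, where $\varphi$ remains positive definite.

A global round is a $1$-epoch with $c=\tau_1\nu_1$, followed by $x^+=J_0w$ and $c^+=c+\Pi_1w$. Thus
\[
\|x^+\|^2+\|c^+\|^2=\|w\|^2+2\ip cw+\|c\|^2,\qquad c^+=-\Pi_1(x-w-c).
\]
Assumption~\ref{a3} gives $\varphi\ge\frac{\tau_1\mu_1}2\|\cdot\|^2$ and $\varphi^*\ge\frac1{2\tau_1L_1}\|\cdot\|^2$. Doubling \eqref{diss} yields
\[
\Psi_{t+1}+\frac{\tau_1\mu_1}2\|x^+\|^2+\frac{\|c^+\|^2}{2\tau_1L_1}+|\nu^+|^2\le\Psi_t .
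\]
The minimum in the theorem is at most $1$, so the theorem follows. In the corollary, this minimum is at least $1/(2\sqrt{\kappa_1})$. Under (a), a suitable multiple $\tau_1$ of $\tau_2$ exists because $\tau_2\sqrt{L_1\mu_1}\le h_2\le1/2$. \qed

\subsubsection{Proof of Theorem~\ref{main}}

The lower bounds on $\gamma^*$ follow from the two preceding proofs. In the convex case, the iterates within a round are continuous functions of its centered initial state and vanish with it. Hence $\Psi_t\to0$ implies stability. The upper bounds follow from Lemma~\ref{diverge} whenever its condition is met by some $\gamma\le1/L$. Otherwise they follow from $\gamma^*\le2/L$, which holds already for identical losses $\frac L2x^2$. \qed

\subsubsection{Proof of Proposition~\ref{random}}

Center at $x^*$. Level $m$ contributes $\|\tau_m\nu_m+\Pi_mW\|^2$ to $\Phi_{k+1}$ with probability $1/P_m$, and $\|\tau_m\nu_m\|^2+\|\Pi_mW\|^2$ otherwise. The mean of $\Phi_{k+1}$ over $U_k$ is therefore
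\[
\|W\|^2+\sum_m\big(2\gamma\ip{\nu_m}W+\tau_m^2\|\nu_m\|^2\big)=\|X_k-\gamma G_k\|^2+\sum_m(1-P_m^{-2})\tau_m^2\|\nu_m\|^2 .
\]
The conditional mean of the first term on the right is at most $(1-\gamma\mu)\|X_k\|^2+\gamma^2\sigma^2$. \qed

\subsection{Proofs of Lemmas~\ref{base}--\ref{diverge}}\label{app:lemmas}

\subsubsection{Proof of Lemma~\ref{base}}

\textbf{Part I (a perturbed last-iterate inequality).} Index the epoch by $0\le k<P_m$. Put
\[
x_k=J_mX_k,\quad q_k=X_k-x_k,\quad \Delta_k=x_{k+1}-x_k,\quad y=c/\tau_m,\quad\psi=F+\ip y\cdot .
\]
Then $\Delta_k=-\gamma(J_mG_k+y)$. Fenchel's equality and smoothness give
\[
\ip{G_k}{x_{k+1}}=F^*(G_k)+F(X_k)+\ip{G_k}{x_{k+1}-X_k}\ge F^*(G_k)+F(x_{k+1})-\tfrac L2(\|\Delta_k\|^2+\|q_k\|^2).
\]
This yields the first inequality below. The second follows from smoothness, the bound $\|G_k-\nabla F(x_k)\|\le L\|q_k\|$ and Young's inequality:
\begin{align*}
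\tfrac12\|x_{k+1}\|^2-\tfrac12\|x_k\|^2+\gamma\psi(x_{k+1})+\gamma F^*(G_k)&\le-\tfrac{1-\gamma L}2\|\Delta_k\|^2+\tfrac{\gamma L}2\|q_k\|^2,\\
\gamma\psi(x_{k+1})-\gamma\psi(x_k)&\le-\tfrac{1-\gamma L}2\|\Delta_k\|^2+\tfrac{\gamma^2L^2}2\|q_k\|^2 .
\end{align*}
Add $k$ times the second inequality to the first and sum:
\begin{equation}\label{last}
\begin{aligned}
\tfrac12\|w\|^2+\ip cw+\varphi(w)&+\gamma\sum_kF^*(G_k)+\tfrac{1-\gamma L}2\sum_k(k+1)\|\Delta_k\|^2\\
&\le\tfrac12\|x\|^2+\tfrac{\gamma L}2\sum_k(1+k\gamma L)\|q_k\|^2 .
\end{aligned}
\end{equation}
Since $x-w-c=\gamma\sum_kJ_mG_k$, Fenchel's inequality gives $\gamma\sum_kF^*(G_k)\ge\varphi^*(x-w-c)$. Plain gradient steps have $q_k=0$, which proves \eqref{gd} and the case $m=M$.

\textbf{Part II (drift).} Let $m<M$, $p=P_{m+1}$, and $\eta=h_{m+1}\le c_0\le1/2$. Split the epoch into blocks $e=1,\dots,E_m$ of $p$ iterations. With indices ranging over block $e$, define
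\begin{gather*}
d_e=\max\|q_k\|,\qquad v_e=p\min\|\Delta_k\|,\qquad\ell_e=\sum\|\Delta_k\|,\\
g_e=\gamma p\min\|G_k\|,\qquad o_e=\gamma p\max\|G_k-G_l\|.
\end{gather*}
We have $\ell_e\le v_e+o_e$ and $o_e\le\eta(2d_e+\ell_e)$. Hence $\ell_e\le2(v_e+d_e)$ and $o_e\le4\eta(v_e+d_e)$. Lemma~\ref{drift}, summed over $j>m$, gives
\[
d_1\le4(g_1+o_1)+|\nu|,\qquad d_e\le2\eta(2d_e+2d_{e-1}+\ell_e+\ell_{e-1})\quad(e\ge2),
\]
and $|\nu^+|\le2(g_{E_m}+o_{E_m})$. Square the bounds on $d_e$, multiply by $e$ and sum. For small $c_0$, the terms in $d_e$ on the right can be absorbed, which leaves
\[
\sum_eed_e^2\le C\Big(\eta^2\sum_eev_e^2+g_1^2+|\nu|^2\Big).
\]
Since $F^*\ge\|\cdot\|^2/(2L)$,
\[
\Sigma:=\frac\gamma2\sum_kF^*(G_k)+\frac14\sum_k(k+1)\|\Delta_k\|^2\ge\sum_e\Big(\frac{g_e^2}{4\eta}+\frac{ev_e^2}8\Big).
\]
The error term in \eqref{last} is at most $\eta\sum_eed_e^2$. The estimates above show that, for small $c_0$,
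\[
\eta\sum_eed_e^2+|\nu^+|^2\le C\eta(\Sigma+|\nu|^2)\le\Sigma+\tfrac12|\nu|^2 .
\]
Inserting this into \eqref{last} and using $\varphi\ge0$ proves \eqref{diss}. \qed

\subsubsection{Proof of Lemma~\ref{compose}}

Write $E=E_m$, $h=h_{m+1}$, $J=J_m$ and $\Pi=\Pi_{m+1}$. Since $\log E\le\frac32E^{2/3}$, either hypothesis makes $E/(\bar h\log E)$ as large as we wish. Let $\mathsf A$ and $B$ be the compressions of $\tau_{m+1}A$ to $V_{m+1}$ and $V_m$. Put $\hat B=EB$, so that $\varphi=\frac12\|\cdot\|_{\hat B}^2$ at level $m$. We compare the $m$-epoch with $E$ proximal steps on $V_m$.

\textbf{Part I (one inner round).} The state is $s=(x,u,\nu')$, where $x\in V_m$, $u=\tau_{m+1}\nu_{m+1}$ and $\nu'=(\nu_j)_{j>m+1}$. Set $\omega(s)^2=\|u\|^2+|\nu'|^2$ and $\|s\|^2=\|x\|^2+\omega(s)^2$.

An inner round with tilt $b\in V_m$ runs an $(m+1)$-epoch with tilt $u+b$. From its endpoint $w'$, it sets $x^+=Jw'$ and $u^+=u+\Pi w'$. This is a linear map, $s^+=\mathcal Ts+\mathcal Rb$. The $m$-epoch consists of $E$ inner rounds with $b=c/E$.

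Let $g=x-w'-u-b$, so that $Jg=x-x^+-b$ and $\Pi g=-u^+$. Define
\[
\mathcal D=\tfrac12\|w'\|_{\mathsf A}^2+\tfrac12\|g\|_{\mathsf A^{-1}}^2+|\nu'^+|^2,\qquad\xi=x-x^+-b-Bx^+ .
\]
We claim that
\begin{align}
\|s^+\|^2+2\operatorname{Re}\ip b{x^+}+\mathcal D&\le\|s\|^2,\label{i1}\\
\omega(s^+)^2&\le2\bar h\mathcal D,\label{i2}\\
|\ip{x-x^+-b}{x^+}|&\le\mathcal D+\|u^+\|\,\|u^+-u\|,\label{i3}\\
\|\xi\|_{B^{-1}}&\le3\sqrt{\bar h}\,\|s^+-s\|.\label{i4}
\end{align}
We allow complex vectors, since \eqref{diss} extends to them by adding its real and imaginary instances. Inequality \eqref{i1} is twice \eqref{diss} at level $m+1$. Inequality \eqref{i2} follows from $\|u^+\|^2\le h\|g\|^2_{\mathsf A^{-1}}$. For \eqref{i3}, use $\ip g{w'}=\ip{Jg}{x^+}-\ip{u^+}{u^+-u}$ and $|\ip g{w'}|\le\mathcal D$.

For \eqref{i4}, center the inner epoch at $w'$, and write $\tilde\nu$ for its centered controls. Then \eqref{diss} reads
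\[
\tfrac14\|g-\mathsf Aw'\|^2_{\mathsf A^{-1}}+|\tilde\nu^+|^2\le\tfrac12\|x-w'\|^2+\tfrac12|\tilde\nu|^2 .
\]
As $\frac12|\tilde\nu|^2\le|\tilde\nu^+|^2+|\nu'^+-\nu'|^2$, we get $\|g-\mathsf Aw'\|_{\mathsf A^{-1}}\le2\|s^+-s\|$. Now use $\xi=J\big(g-\mathsf Aw'+\mathsf A(u^+-u)\big)$ and $\|Jy\|_{B^{-1}}\le\|y\|_{\mathsf A^{-1}}$.

\textbf{Part II (resolvent estimate).} Let $z\ne1$ be complex, put $\varrho=\min\{|z-1|,1/\bar h\}$, and suppose that
\begin{equation}\label{region}
1-\varrho/72\le|z|\le2 .
\end{equation}
Suppose that $s^+=\mathcal Ts+\mathcal Rb$ also satisfies $s^+=zs-s_0$. Put $N=\|s_0\|+\|b\|$ and $n=\|s^+\|$. Substituting $s=(s^++s_0)/z$ into \eqref{i1} and \eqref{i3} gives
\[
\mathcal D\le\frac{\varrho n^2}{12}+10Nn+4N^2,\qquad\frac{|z-1|}{|z|}\big(\|x^+\|^2-\|u^+\|^2\big)\le\mathcal D+4Nn .
\]
The second inequality and \eqref{i2} give $\varrho n^2\le6\mathcal D+8Nn$. Combining this with the first gives $\varrho n^2\le CN(n+N)$. Hence $n\le CN/\varrho$ and $\mathcal D\le CN^2/\varrho$, and therefore
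\begin{equation}\label{resolvent}
\|s^+-s\|\le CN(1+\bar h|z-1|),\qquad\omega(s^+)\le CN\sqrt{\bar h/\varrho}.
\end{equation}
Taking $N=0$ shows that no such $z$ is an eigenvalue of $\mathcal T$.

\textbf{Part III (comparison with proximal steps).} Let $s_e$ be the state after $e$ inner rounds with $b=c/E$. Define $a_0=x_0$ and $a_e=a_{e-1}-Ba_e-b$, and put $\delta_e=x_e-a_e$. We claim that
\begin{equation}\label{compare}
\|\delta_E\|_{\hat B}+\|\delta_E\|_{\hat B^{-1}}+\omega(s_E)\le C\sqrt{\bar h/E}\,N_0,\qquad N_0=\|s_0\|+\|c\|.
\end{equation}
Use the contour
\[
z(t)=\Big(1+\frac1E-\frac1{600}\min\{|t|,1/\bar h\}\Big)\exp(\mathrm it),\qquad|t|\le\pi .
\]
The distance from $z(t)$ to $[0,1]$ is at least $|t|/7$, and at least $1/E-|t|/600$. So this distance and $|z-1|$ are both of order $\vartheta=1/E+|t|$, and \eqref{region} holds on the contour. By \eqref{i1}, the spectrum of $\mathcal T$ lies in the closed unit disc. Points of that disc on or outside the contour also satisfy \eqref{region}. Hence the contour encloses the spectrum, as well as $[0,1]$.

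The series $s(z)=\sum_{e\ge0}s_ez^{-e-1}$ and $s^+(z)=\sum_{e\ge0}s_{e+1}z^{-e-1}$ extend to rational functions satisfying
\[
s^+(z)=zs(z)-s_0=\mathcal Ts(z)+\mathcal R\frac b{z-1}.
\]
So Part II applies on the contour, with $N\le CN_0$. Define $\delta^+(z)$ in the same way as $s^+(z)$, and let $\xi(z)$ be the residual $\xi$ of this complex round. Subtracting the recursions for $x_e$ and $a_e$ gives
\[
\delta^+(z)=-(B+1-1/z)^{-1}\xi(z).
\]
For $\beta\ge0$,
\[
|\beta+1-1/z|=\frac{1+\beta}{|z|}\Big|z-\frac1{1+\beta}\Big|\ge\frac\vartheta C .
\]
Consequently $\|(B+1-1/z)^{-1}\|\le CE$ and $\|B(B+1-1/z)^{-1}\|\le C$. Together with \eqref{i4}, \eqref{resolvent} and $1/\varrho\le CE$, this gives
\[
\|\delta^+(z)\|_{\hat B}+\|\delta^+(z)\|_{\hat B^{-1}}+\omega(s^+(z))\le C\sqrt{E\bar h}\,(1+\bar h\vartheta)N_0 .
\]
By Cauchy's formula, $\delta_E$ and $s_E$ are the integrals of $\delta^+(z)$ and $s^+(z)$ against $z^{E-1}dz/(2\pi\mathrm i)$. Splitting the contour at $|t|=1/\bar h$, we find
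\[
\oint|z|^{E-1}(1+\bar h\vartheta)\,|dz|\le\frac CE+C\bar h\exp\Big(-\frac E{600\bar h}\Big)\le\frac{C'}E,
\]
since $E/(\bar h\log E)$ is large. This proves \eqref{compare}.

\textbf{Part IV (recovering dissipativity).} From now on, $(x,c,\nu)$ and $(w,\nu^+)$ refer to the $m$-epoch. Put
\[
a=a_E,\qquad\delta=w-a,\qquad r=x-a,\qquad g^\circ=r-c=\sum_{e=1}^EBa_e .
\]
The increments $\Delta_e=a_e-a_{e-1}$ satisfy $\Delta_{e+1}=(I+B)^{-1}\Delta_e$. For $0\le\beta\le1$, grouping terms by exponent gives $(\sum_{k<E}\beta^k)^2\le\sum_{k<E}(4k+3)\beta^{2k}$. Diagonalizing $B$, we obtain
\[
\|r\|^2\le6\sum_{e=1}^E(e-\tfrac12)\|\Delta_e\|^2,\qquad\|c+\hat Ba\|=E\|\Delta_E\|\le\|r\|.
\]
With $\psi=\frac12\|\cdot\|_B^2+\ip b\cdot$, the proximal steps satisfy
\[
\tfrac12\|a_e\|^2-\tfrac12\|a_{e-1}\|^2+\psi(a_e)+\tfrac12\|a_e\|_B^2=-\tfrac12\|\Delta_e\|^2,\qquad\psi(a_e)-\psi(a_{e-1})\le-\|\Delta_e\|^2 .
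\]
Add $e-1$ times the second relation to the first, sum, and apply Jensen's inequality:
\begin{equation}\label{reference}
\tfrac12\|a\|^2+\ip ca+\tfrac12\|a\|_{\hat B}^2+\tfrac12\|g^\circ\|^2_{\hat B^{-1}}+\tfrac16\|r\|^2\le\tfrac12\|x\|^2 .
\end{equation}
Let $\mathcal N^2=\|a\|_{\hat B}^2+\|g^\circ\|^2_{\hat B^{-1}}+\|r\|^2+|\nu|^2$. By \eqref{reference}, the output $(w,\nu^+)=(a,0)$ would satisfy \eqref{diss} with slack at least $\mathcal N^2/6$.

Apply \eqref{compare} after centering at $a$, which leaves $\delta$ unchanged. The centered model is $r$, and the centered tilt has norm at most $\|r\|$. In the norm $\omega$, the controls shift by at most $\tau_{m+1}\|Aa\|\le\sqrt{h/E}\,\|a\|_{\hat B}$. Under the carry rule, this gives $N_0\le C\mathcal N$. Under the refresh rule, the centered initial control is $-\Pi\mathsf Ar$, so $N_0\le C\bar h\mathcal N$. Thus
\[
\|\delta\|_{\hat B}+\|\delta\|_{\hat B^{-1}}+|\nu^+|\le\epsilon\mathcal N,\qquad
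\epsilon=\begin{cases}C\sqrt{\bar h/E}&\text{(carry)},\\ C\sqrt{\bar h^3/E}&\text{(refresh)}.\end{cases}
\]
Also $\|\delta\|^2\le\|\delta\|_{\hat B}\|\delta\|_{\hat B^{-1}}\le\epsilon^2\mathcal N^2$. Since $a+c=a+r-g^\circ$, we have $|\ip{a+c}\delta|\le3\epsilon\mathcal N^2$. Replacing $(a,0)$ by $(a+\delta,\nu^+)$ therefore raises the left side of \eqref{diss} by at most $C(\epsilon+\epsilon^2)\mathcal N^2$. The hypothesis makes this at most $\mathcal N^2/6$. \qed

\subsubsection{Proof of Lemma~\ref{diverge}}

Each example branches only at levels $m$ and $m+1$, with $m=1$ in (a) and (b). All other projections $\Pi_j$ vanish. In this proof we call the level-$m$ nodes groups, normalize the weights within each group, and write $E=E_m$ and $h=h_{m+1}$.

In every example $f$ is strongly convex. Stability would make the models bounded, and then the controls would be bounded by Lemma~\ref{drift}. So it suffices to exhibit an unbounded state.

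We use two facts. First, $P$ gradient steps on $\frac a2x^2$ with tilt $c$ give
\begin{equation}\label{scalar}
w=\beta x-\lambda c,\qquad\beta=(1-\gamma a)^P,\qquad\lambda=\frac{1-\beta}{\gamma Pa}.
\end{equation}
Second, consider a group of centered convex clients, with state $s=(x,u)$ and tilt $b=c/E$ per round. Let $g_e$ be $\gamma$ times the sum of its stacked gradients in round $e$. Then \eqref{gd} gives
\begin{equation}\label{energy}
\|s_e\|^2+2\ip b{x_e}+\|g_e\|^2/h\le\|s_{e-1}\|^2,\qquad\text{and so}\qquad\|s_e\|\le\|s_0\|+2\|c\|\quad(e\le E).
\end{equation}

\textbf{Part (a).} Take two single-client groups of equal weight, with losses $\frac L2x^2$ and $-\frac L4x^2$ and tilts $\pm c$. By \eqref{scalar}, a global round is a linear map of $(x,c)$ with trace
\[
1+\tfrac12(\beta_1-\lambda_1)+\tfrac12(\beta_2-\lambda_2).
\]
For $h_1\ge8$ we have $\beta_1-\lambda_1\ge-1/8$, $\beta_2\ge5$ and $\lambda_2\le(\beta_2-1)/4$. The trace exceeds $2$, so some eigenvalue has modulus greater than $1$.

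\textbf{Part (b).} Use equal weights. Group 1 has the losses $\frac L2\max\{x,0\}^2$ and $0$. Group 2 is its mirror image, and the tilts are $\pm c$. Suppose that $|c|\le2|x|$. By symmetry, let $x>0$.

In group 1, the refreshed scaled control of the first client is $-hx/2$. Its first local step is downward, and its step map is monotone, so its first round ends at or below $x$. Hence $\gamma$ times the sum of its gradients in that round is at least $hx/2-|c|$. All gradients in this group are nonnegative, so the group ends at
\[
w_1\le x+|c|-\tfrac12(hx/2-|c|)\le(4-h/4)x .
\]
In group 2 the refreshed controls vanish, so $|w_2|\le5x$ by \eqref{energy}. For $h\ge100$,
\[
x^+=\tfrac12(w_1+w_2)\le-8x,\qquad|c^+|=|c+x^+-w_2|\le\tfrac{15}8|x^+|.
\]
Now replace each $F_i$ by $(1-\epsilon)F_i+\frac{\epsilon L}2x^2$, so that Assumption~\ref{a3} holds. The round map is positively homogeneous and jointly continuous in $(x,c,\epsilon)$. For small $\epsilon$, it still preserves the cone $|c|\le2|x|$ and multiplies $|x|$ by at least $7$.

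\textbf{Part (c).} We first build a group that amplifies errors, and then feed its output back into its input.

\emph{Step 1: one group.} Let $x=(\zeta,\xi)\in\mathbb R^2$, $\epsilon^2=1/(16hE)$, $\chi=\sqrt{1-\epsilon^2}$, and $v_{1,2}=(\chi,\pm\epsilon)$. Take two equally weighted clients with losses $\frac L2\ip{v_1}x^2$ and $\frac L4\ip{v_2}x^2$. Their average is strongly convex. An $m$-epoch of this group is a linear map $w=\mathsf Sx-\mathsf Rc$, and $\|\mathsf R\|\le2$ by \eqref{energy}. We claim that, when $h^3/E$ is large,
\begin{equation}\label{entries}
|\mathsf S_{21}|\ge\tfrac1C\min\{\sqrt{hE},\sqrt{h^3/E}\}-2,\qquad|\mathsf S_{12}|\le C,\qquad|\mathsf R_{11}|\le\tfrac14,\qquad\mathsf R_{22}\ge\tfrac12 .
\end{equation}

Write the two components of $g_e$ as $(\sigma_e'+\sigma_e)v_1$ and $(\sigma_e'-\sigma_e)v_2$. The scaled control of client 1 is then $u_e=-(\chi\sigma_e,\epsilon\sigma_e')$, and the gradients change $\xi$ by $-\epsilon\sigma_e$ in round $e$. Define $\sigma_0,\sigma_0'$ from $u_0$ by the same formula.

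Start from $x=(1,0)$ with $c=0$. The refresh gives $\sigma_0=\chi h/4$ and $\|s_0\|\le h$. By \eqref{energy}, $|\zeta_e|\le h$ and $\epsilon|\sigma_e'|\le h$. Apply \eqref{scalar} along $v_1$ and $v_2$, and let bars denote averages over the two clients:
\[
\sigma_e=\rho\,\sigma_{e-1}+(1-\bar\beta)\epsilon\xi_{e-1}+\tfrac{\beta_2-\beta_1}2\chi\zeta_{e-1}+\tfrac{\lambda_2-\lambda_1}2\epsilon^2\sigma_{e-1}',\qquad\rho=(1-\bar\lambda)\chi^2 .
\]
For large $h$ we have $1-2/h\le\rho\le1-1/h$, and the last two terms total at most $h\exp(-h/2)+\epsilon$ in absolute value. Put $Z_e=\epsilon\sigma_0\sum_{j=1}^e\rho^j$ and $\Xi=\max_{e\le E}|\xi_e|$. Since $E\le h^3$ and $h$ is large,
\[
|\xi_e+Z_e|\le\epsilon Eh\big(\epsilon\Xi+h\exp(-h/2)+\epsilon\big)\le\Xi/4+1 .
\]
Hence $\Xi\le\frac43(Z_E+1)$ and $|\xi_E|\ge\frac23Z_E-\frac43$. Since $Z_E\gtrsim\epsilon h\min\{E,h\}$, the bound on $\mathsf S_{21}$ follows.

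For any input, the client endpoints $w_1,w_2$ of a round satisfy
\[
\chi\zeta^+=\tfrac12\big(\ip{v_1}{w_1}+\ip{v_2}{w_2}\big)-\epsilon\,(u^+-u)_2 .
\]
Since $\beta_i,\lambda_i\le2/h$, relations \eqref{scalar} and \eqref{energy} give $|\zeta_E|\le Ch^{-1/2}(\|s_0\|+\|c\|)$. This bounds $\mathsf R_{11}$. It also bounds $\mathsf S_{12}$, because $x=(0,1)$ gives $\|s_0\|\le1+\epsilon h$. Finally, take $x=0$ and $c=(0,1)$. Summing \eqref{energy} gives $\sum_e\sigma_e^2\le4h$, so $\mathsf R_{22}=1+\epsilon\sum_e\sigma_e\ge1/2$. This proves \eqref{entries}.

\emph{Step 2: closing the loop.} Let $\mathbf n=(\cos t,\sin t)^\top$. Add a second group of equal weight, obtained by reflecting the first across the line through $\mathbf n$. The states with $x$ parallel to $\mathbf n$ and tilts $\pm c$ orthogonal to $\mathbf n$ form an invariant plane. On it, an $m$-epoch followed by the level-$m$ aggregation maps $y=x+c$ to
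\begin{equation}\label{plane}
y^+=(I-\mathsf R)y+\mathsf K\mathbf n\mathbf n^\top y,\qquad\mathsf K=\mathsf S+\mathsf R-I .
\end{equation}
For a real $2\times2$ matrix $Q$, put $[Q]=v^\top Qv$, where $v=(1,-\mathrm i)^\top$. Thus $[Q]=Q_{11}-Q_{22}-\mathrm i(Q_{12}+Q_{21})$. Let $\hat B$ be $\tau_m$ times the Hessian of the first group. For large $h^3/E$, \eqref{entries} and the definition of the losses give
\[
|[\mathsf K]|>8,\qquad|[\mathsf R]|\ge\tfrac14,\qquad|[\hat B]|\ge\tfrac12Eh>64 .
\]
Note that $\mathbf n=\frac12\big(v\exp(\mathrm it)+\bar v\exp(-\mathrm it)\big)$. We use the fact that the maximum modulus of a trigonometric polynomial is at least the modulus of its leading coefficient.

If $m=1$, the trace of \eqref{plane} has leading coefficient $[\mathsf K]/4$. For some $t$ its modulus exceeds $2$, so the map is unstable.

If $m>1$, the tilt is itself refreshed every $n=E_{m-1}$ epochs. From $x=\mathbf n$, the refresh gives $y_0=\mathbf n-(I-\mathbf n\mathbf n^\top)\hat B\mathbf n$, and $\mathbf n^\top y_0=1$. By \eqref{plane} and $v^\top v=0$, the polynomial $\mathbf n^\top y_1$ has degree $4$ and leading coefficient $-[\hat B][\mathsf R]/16$. Each further epoch raises the degree by $2$ and multiplies the leading coefficient by $[\mathsf K]/4$. Hence $|\mathbf n^\top y_n|>1$ for some $t$. Every $P_{m-1}$ iterations multiply the global model by this number, so it diverges.

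\textbf{Part (d).} Use the group of Section~\ref{sec:intuition} with $\phi=7\pi/(8E)$, and give the stiff client the loss $\frac L2x^2$. For $E\ge100$ we have $\cos^E\phi\ge1-E\phi^2/2\ge0.962$ and $E\tan\phi\le2.75$. So \eqref{multiplier} gives
\[
\Lambda\le-0.962\,(0.9238+0.3826/2.75)<-1.02 .
\]
Hold the global model at $0$, and consider the map on $(u\tan\phi,c)$ over one $m$-epoch and its aggregation. In the idealized model, its matrix $\mathsf M_0$ has bounded entries. Its eigenvalues are $\Lambda$ and $1$, the latter on the line $t=0$. Thus $\det(I+\mathsf M_0)<-0.04$.

In the actual model, the stiff client ends a round at $\beta x-\lambda(u+b)$ instead of $0$, where $0\le\beta,\lambda\le1/h$. This changes $s=(x,u\tan\phi)$ by at most $\frac2h(\|s\|+|b|)$ per round. The ideal round \eqref{rotation} is nonexpansive, and \eqref{energy} bounds the actual states. The actual matrix therefore satisfies $\|\mathsf M-\mathsf M_0\|\le CE/h$. For large $h/E$, we get $\det(I+\mathsf M)<0$, so $\mathsf M$ has an eigenvalue below $-1$.

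Now give this group weight $\epsilon$, and add a single-client group with weight $1-\epsilon$ and loss $\frac L2x^2$. The tilt of the new group is $-\epsilon c/(1-\epsilon)$. The full map on $(\bar x,u\tan\phi,c)$ is continuous in $\epsilon$. At $\epsilon=0$, it preserves $\bar x=0$ and acts there as $\mathsf M$. For small $\epsilon>0$, it therefore has an eigenvalue of modulus greater than $1$.

The divergence reaches the global model. Suppose that the corresponding eigenvector had $\bar x=0$. The tilt of the second group would then contract by \eqref{scalar}, which forces $c=0$. But with $c=0$, inequality \eqref{energy} prevents $u$ from growing, a contradiction. \qed

\end{document}
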